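# On the Functions That Perfectly Match a Noisy Multiple-Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenbaum, Boche, and Poor showed that a modulo-2 sum that is independent of each source can be computed securely over the noisy modulo-2 adder at the cut-set rate, without randomness at the encoders or an advantage over the eavesdropper. They attribute this to a perfect match between function and channel. This paper determines which functions have such a match with any noisy channel at all. Alphabets are finite, the joint source distribution has full support, and *noisy* means that all transition probabilities are positive. For any number of sources, a nonconstant function can be computed at the cut-set rate over some noisy multiple-access channel of positive capacity if and only if it can be represented as a sum in a finite abelian group. This can be done securely without an advantage if and only if, in addition, the function value is independent of each source. We also consider two independent uniform sources, deterministic encoders, and a function and channel given by the same Latin square. Unless the square is a relabeled abelian group, arbitrarily weak symmetric noise lowers the secrecy computation-capacity without an advantage from one to zero, and $k$ function values then require $\Theta(k\log k)$ channel uses.

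## I. Introduction

Nazer and Gastpar [1] discovered that a noisy multiple-access channel (MAC) can serve as a reliable computing device. If the channel adds its inputs over a finite field before adding noise, then the sum $U$ of the sources can be computed at rate $C/H(U)$, where $C$ is the capacity with fully cooperating terminals. Goldenbaum, Boche, and Poor [2] added an eavesdropper to the binary version of this model. They found that secrecy costs nothing as long as $U$ is independent of each individual source.

The explanation given in [2] has two parts: the function perfectly matches the channel, and the sources act as one-time pads for each other. Neither part seems specific to addition. For every function there is a channel that evaluates it and then adds noise, and every Latin square is a one-time pad. We therefore ask: *for which functions is there a noisy channel on which the main result of [2] holds?* The channel may be designed for the function, and the code is arbitrary.

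We answer this question for finite alphabets, full-support sources, and channels with positive transition probabilities. The functions are exactly the sums in finite abelian groups whose value is independent of each source. The main step is a converse. If a function is not an abelian sum, then every reliable deterministic code of positive rate gives the receiver a linear amount of information beyond the function values. In particular, AND, majority, and the product in a nonabelian group do not even match the noisy channels that evaluate them.

### A. Related Work

The results of [2] are extended to linear functions and linear channels in [3]. Hayashi [4] studies secure modulo sums over general MACs with randomized encoders. Krithivasan and Pradhan [5] embed functions in abelian groups for distributed source coding, and Como and Fagnani [6] determine the capacity of abelian group codes on symmetric channels. Our achievability proofs are random group coding arguments of this kind.

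To our knowledge, no earlier converse covers all codes and all noisy channels for a given function. Karamchandani, Niesen, and Diggavi [7] show that separation is essentially optimal for most pairs of a function and a *deterministic* MAC. Forney [8] finds limitations on the Hamming distance of codes over nonabelian groups, assuming that the code is itself a group. Sun [9] uses sumset inequalities to decide when the cut-set bound is tight in a three-user linear problem with noiseless links.

The additive randomized encodings of Halevi et al. [10] compute a function through a noiseless adder while hiding everything else. Bitansky et al. [11] construct statistically secure ones for all functions. These constructions rely on local randomness, which the model of [2] excludes.

Two ideas in our converse come from other fields. Bhangale, Khot, and Minzer [12] use repeated Cauchy–Schwarz steps to explain three-wise correlations of pairwise connected distributions by abelian embeddings and low-degree functions; see also [13]. Lemma 3 below is an estimate of this type. The inequalities in Lemma 1 are standard reflection arguments, developed systematically for graphs by Conlon and Lee [14]. We prove the versions that we need.

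### B. Paper Organization

Section II states the problem. Section III records that every one-time pad works in the absence of noise. Section IV presents the results for noisy channels, and Section V concludes. The longer converse proofs are in the appendices.

### C. Notational Remarks

All alphabets are finite and $\log$ has base 2. Functions of symbols act on sequences componentwise. We write $d(\cdot,\cdot)$ for Hamming distance and $\mathbf 1\{\cdot\}$ for an indicator.

## II. System Model and Problem Statement

Let $S=(S_1,\dots,S_M)$, $M\ge2$, be a memoryless source whose distribution $P$ is positive on all of $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_M$. The desired function $f$ is nonconstant and maps $\mathcal S$ onto $\mathcal U$, and $U=f(S)$. These assumptions hold throughout.

A multiple-access wiretap channel (MAWC) consists of memoryless channels $W(y|x_1,\dots,x_M)$ to the legitimate receiver and $W_Z(z|x_1,\dots,x_M)$ to the eavesdropper, with $x_m\in\mathcal X_m$. We call $W$, and the MAWC, *noisy* if
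$$\kappa:=\min W(y|x_1,\dots,x_M)>0 .$$
The receiver has *no advantage* if $W$ is a stochastically degraded version of $W_Z$.

*Definition 1.* A $(k,n)$ *computation code* consists of deterministic encoders $\phi_m:\mathcal S_m^k\to\mathcal X_m^n$ and a decoder $\psi:\mathcal Y^n\to\mathcal U^k$. As in [2], its error probability and leakage are
$$P_e=\mathbb P[\psi(Y^n)\ne U^k],\qquad L=\sum_{m=1}^M I(S_m^k;Z^n).$$

*Definition 2.* The *computation capacity* $C_{\mathsf c}$ is the supremum of the rates $R\ge0$ for which there are $(\lfloor nR\rfloor,n)$ codes with $P_e\to0$. The *secrecy computation-capacity* $C_{\mathsf{sc}}$ additionally requires $L\to0$.

Let $C=\max I(X_1,\dots,X_M;Y)$, with the maximum over all joint input distributions. Fano's inequality gives the cut-set bound
$$C_{\mathsf{sc}}\le C_{\mathsf c}\le C/H(U).\tag{1}$$

*Definition 3.* The function $f$ *perfectly matches* $W$ if $C_{\mathsf c}=C/H(U)>0$.

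*Definition 4.* The function $f$ is an *abelian sum* if there are a finite abelian group $G$ and maps $\alpha_m:\mathcal S_m\to G$ such that, for all $s,s'\in\mathcal S$,
$$f(s)=f(s')\iff\sum_m\alpha_m(s_m)=\sum_m\alpha_m(s'_m).$$

Both directions of this equivalence matter. Every function can be recovered from some sum, but here the sum must carry exactly the information in the function value.

## III. The Noiseless Case

A *Latin square* is an operation $*$ on a set $Q$, $|Q|\ge2$, that is bijective in each argument when the other is fixed. It is *isotopic* to a group $G$ if it becomes the operation of $G$ after its two arguments and its value are relabeled by three bijections. The argument of [2, Th. 1] applies to every Latin square.

**Proposition 1.** *Let $S_1,S_2$ be independent and uniform on $Q$, let $U=S_1*S_2$, and let $Y=Z=X_1*X_2$. Then $C_{\mathsf{sc}}=C_{\mathsf c}=1$.*

*Proof. (Achievability).* Uncoded transmission gives $Y^k=Z^k=U^k$, which is independent of each $S_m^k$.

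*(Converse).* Apply (1) with $C=H(U)=\log|Q|$. ∎

Thus neither associativity nor commutativity plays a role without noise.

## IV. The Noisy Case

### A. Functions with a Perfectly Matched Channel

We first state the converse on which the characterization rests.

**Theorem 1.** *Suppose that $f$ is not an abelian sum and $W$ is noisy. For every $R>0$ there is a $\gamma>0$ such that every $(k,n)$ computation code with $k\ge nR$ and $k$ sufficiently large satisfies*
$$H(U^k|Y^n)+I(S^k;Y^n|U^k)\ge\gamma k.\tag{2}$$

*Proof.* See Appendix B. ∎

The idea is as follows. If (2) fails, then the channel input is essentially a codeword determined by $U^k$. Because it is produced by separate encoders, certain changes to about $k/t$ function values alter only $O(k/t)$ of its symbols. There are $2^{\Omega((k/t)\log t)}$ such changes. However, a noisy channel can distinguish only $2^{O(k/t)}$ codewords within that distance, which is a contradiction for large $t$.

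**Theorem 2.** *For every full-support source and every nonconstant $f$, the following hold.*

*(a) The function $f$ perfectly matches some noisy MAC if and only if it is an abelian sum.*

*(b) There is a noisy MAWC with no advantage and $C_{\mathsf{sc}}=C/H(U)>0$ if and only if $f$ is an abelian sum and $P_{S_mU}=P_{S_m}P_U$ for all $m$.*

*Proof. (Achievability).* Identify $U$ with $\sum_m\alpha_m(S_m)\in G$, and let $b\ge2$ be the exponent of $G$. Over $\mathbb Z_b$, consider the MAWC
$$Z=X_1+\dots+X_M,\qquad Y=Z+N,\qquad P_N(z)=\frac1b\Big(1+\frac12\cos\frac{2\pi z}{b}\Big).$$
It is noisy, gives no advantage, and has $C=\log b-H(N)>0$.

- *Code construction:* Draw $n$ homomorphisms $G^k\to\mathbb Z_b$ independently and uniformly. Together they define $\theta:G^k\to\mathbb Z_b^n$.
- *Encoding:* Terminal $m$ sends $\theta(\alpha_m(S_m^k))$, so that $Z^n=\theta(U^k)$.
- *Decoding:* Find the unique typical $u$ for which $Y^n-\theta(u)$ is a typical noise sequence.

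Fix $U^k$ and $u\ne U^k$. The components of $\theta(U^k-u)$ are independent and uniform on a nontrivial subgroup of $\mathbb Z_b$. The cosine sums to zero over every coset of that subgroup. Hence $Y^n-\theta(u)$ is uniform on $\mathbb Z_b^n$, and the average error probability is at most
$$o(1)+2^{k(H(U)+\varepsilon)}\,2^{n(H(N)+\varepsilon)}\,b^{-n}.$$
Every rate below $C/H(U)$ is therefore achievable with a fixed choice of $\theta$. If $U$ is independent of each $S_m$, then $L=0$.

*(Converse).* Suppose that $f$ is not an abelian sum and $C>0$. Take $\gamma$ from Theorem 1 for the rate $R_0=C/(2H(U))$. Reliable codes of rate above $R_0$ satisfy
$$nC\ge I(S^k;Y^n)=kH(U)-H(U^k|Y^n)+I(S^k;Y^n|U^k)\ge k(H(U)+\gamma)-o(k).$$
Thus $C_{\mathsf c}\le\max\{R_0,\,C/(H(U)+\gamma)\}<C/H(U)$. This proves (a) and, by (1), the necessity of the first condition in (b).

Finally, without an advantage, secure codes of positive rate satisfy
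$$kI(S_m;U)\le I(S_m^k;Y^n)+H(U^k|Y^n)\le L+o(k).$$
Hence $I(S_m;U)=0$. ∎

*Remark 1.* Theorem 2 remains true for randomized encoders. Randomness does not increase $C_{\mathsf c}$, because it can be fixed to its best value, and the last display does not use determinism.

In the Boolean setting of [2], the function studied there is essentially the only possible one.

**Corollary.** *For full-support binary sources, a nonconstant $f:\{0,1\}^M\to\{0,1\}$ perfectly matches some noisy MAC if and only if $f$ or its complement is the modulo-2 sum of a subset of its arguments.*

*Proof.* Such functions are abelian sums. Conversely, normalize $\alpha_m(0)=0$ in Definition 4. The sum takes two values, $0$ and $g$, so each $\alpha_m(1)$ is $0$ or $g$. If at least two of them equal $g$, then $2g\in\{0,g\}$, which forces $2g=0$. ∎

### B. Comparison of One-Time Pads

We return to the sources and function of Proposition 1 and add symmetric noise. With probability $1-p$ the receiver observes $X_1*X_2$, and otherwise it observes an independent uniform element of $Q$. The eavesdropper has the same channel with parameter $q$. We assume $0<p<1$ and $0\le q\le p$, so there is no advantage.

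**Theorem 3.** *In this setting,*
$$C_{\mathsf{sc}}=\begin{cases}C/\log|Q|&\text{if $*$ is isotopic to an abelian group,}\\0&\text{otherwise.}\end{cases}$$
*The same holds if $L\to0$ is relaxed to $L/n\to0$.*

*Proof. (Achievability).* After relabeling, $Q$ is an abelian group $G$ and $Y=X_1+X_2+N$. Draw an $n\times k$ matrix $B$ of independent uniform integers modulo $|G|$, and let terminal $m$ send $BS_m^k$. Then $L=0$. The receiver looks for the unique $u$ such that $Y^n-Bu$ is strongly typical for $N$.

Suppose that the entries of $U^k-u$ generate a subgroup $J$ of order $j>1$. There are at most $j^k$ such candidates $u$. For each of them, $Y^n-Bu$ is uniform on the coset $N^n+J^n$. It is typical with probability at most $2^{-n(C_j-\varepsilon)}$, where
$$C_j=\log j-H(N\,|\,N\bmod J)=H(T+N)-H(N)$$
and $T$ is uniform on $J$ and independent of $N$. It therefore suffices to show that $C_j/\log j\ge C/\log|G|$.

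In nats, direct calculation gives
$$C_j=\text{const}-(1-p)(1+z)\ln(1+1/z),\qquad z=\frac{jp}{(1-p)|G|}.$$
The derivative with respect to $\ln j$ is $(1-p)\big(1-z\ln(1+1/z)\big)$, which decreases in $z$. So $C_j$ is concave in $\ln j$. The claim follows from $C_1=0$ and $C_{|G|}=C$.

*(Converse).* In the first case, use (1).

For the second case, we first note that a Latin square that is an abelian sum is isotopic to an abelian group. Indeed, the images $A_1,A_2$ of $\alpha_1,\alpha_2$ satisfy $|A_1|=|A_2|=|A_1+A_2|=|Q|$. After translating both to contain $0$, we get $A_1=A_1+A_2=A_2$, which is a subgroup.

Theorem 1 therefore applies. Since $(S_1,U)$ determines $S_2$,
$$I(S^k;Y^n|U^k)=I(S_1^k;Y^n|U^k)\le I(S_1^k;Y^n)+H(U^k|Y^n)\le L+H(U^k|Y^n).$$
At a positive rate, $P_e\to0$ and $L/n\to0$ would contradict (2). ∎

*Remark 2.* The second case includes every nonabelian group. If $\rho(xy)=\alpha_1(x)+\alpha_2(y)$ with $\rho$ injective, then $\rho(xy)=\rho(x)+\rho(y)-\rho(1)$, and so $xy=yx$.

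When the capacity is zero, the required block length can be determined up to a constant factor.

**Theorem 4.** *In the setting of Theorem 3, suppose that $*$ is not isotopic to an abelian group. There are $(k,n)$ computation codes with $P_e\to0$, $L=0$, and $n=O(k\log k)$. Every sequence of computation codes with $k\to\infty$, $P_e\to0$, and $L\to0$ has $n=\Omega(k\log k)$.*

*Proof. (Achievability).* Repeat each source symbol $O(\log k)$ times and decode by plurality. The eavesdropper's observation depends on the sources only through $U^k$, so $L=0$.

*(Converse).* See Appendix C. ∎

## V. Conclusion

For full-support sources and finite channels with positive transition probabilities, a perfect match is available to abelian sums and to no other functions. The one-time-pad property suffices for secure computation without noise. With noise, deterministic encoders, and no advantage, a Latin square that is not isotopic to an abelian group admits no secure code on its own channel that beats repetition by more than a constant factor.

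The constant $\gamma$ that can be extracted from our proof is very small, and the true gap to the cut-set bound remains open. Our converse also does not cover sources without full support or channels with zero transition probabilities, such as erasure channels.

## Appendix A: Three Lemmas on Doubling

A *system* is a finite set $\Omega$ with a positive distribution $\mu$ and maps $\xi_0,\dots,\xi_M$ on $\Omega$, whose values we call *labels*. Its power $\Omega^t$ has distribution $\mu^t$ and componentwise labels. The *source system* is given by $\Omega=\mathcal S$, $\mu=P$, $\xi_0=f$, and $\xi_m(s)=s_m$.

A *network* consists of nodes, each with one *port* of every type $0,\dots,M$, and is built as follows. Start with one node, all of whose ports are *free*. To *double* a network along a set $B$ of free ports, take two copies and link each port in $B$ to its twin. Linked ports are no longer free. Any finite sequence of doublings is allowed.

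A *realization* in $\Omega$ assigns an element $\omega(c)\in\Omega$ to each node $c$ such that linked ports have equal labels. Here the label of port $m$ of node $c$ is $\xi_m(\omega(c))$.

We define a distribution $\pi$ on realizations recursively. For one node it is $\mu$. After a doubling, the two copies are conditionally independent and identically distributed given the labels at $B$, and each has the previous distribution.

**Lemma 1.** *For a network with $r$ nodes, the following hold.*

*(a) Every realization has positive probability, each $\omega(c)$ has distribution $\mu$, and the distribution associated with $\Omega^t$ is $\pi^t$.*

*(b) For $E\subseteq\Omega$, we have $\pi[\omega(c)\in E\text{ for all }c]\ge\mu(E)^r$.*

*(c) For real functions $g_m$ with $|g_m|\le1$,*
$$\Big|\mathbb E_\mu\prod_{m=0}^Mg_m(\xi_m)\Big|^r\le\Big|\mathbb E_\pi\prod_{(c,m)\text{ free}}g_m\big(\xi_m(\omega(c))\big)\Big|.$$

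*Proof.* The properties in (a) are preserved by each doubling. Let $F$ be a function of the realization before a doubling, and let $F'$ be a function of the labels at $B$ with $|F'|\le1$. If $\omega^1,\omega^2$ denote the two copies, then
$$(\mathbb E[FF'])^2\le\mathbb E\big[\mathbb E[F\mid\text{labels at }B]^2\big]=\mathbb E[F(\omega^1)F(\omega^2)].$$
For (b), let $F$ indicate that all nodes lie in $E$, and let $F'=1$. For (c), let $F'$ be the product over $B$ and $F$ the product over the other free ports. Both claims follow by induction. ∎

A network *separates* two distinct labels $\sigma,\sigma'$ of a system if two conditions hold. First, its last doubling leaves exactly two free ports, which are twins of type $0$, at nodes that we denote by $c_*,c_*'$. Second, some realization gives these ports the labels $\sigma,\sigma'$.

**Lemma 2.** *If $f$ is not an abelian sum, then some network separates two labels of the source system.*

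*Proof. Step 1: An additive relation.* In the free abelian group on the disjoint union of the $\mathcal S_m$, write $[s]=s_1+\dots+s_M$. Let $\Lambda$ be the subgroup generated by all $[b]-[a]$ with $f(a)=f(b)$.

Suppose that $[s']-[s]\in\Lambda$ always implies $f(s)=f(s')$. Then the quotient by $\Lambda$ satisfies the equivalence in Definition 4. Reducing its free part modulo a large integer makes it finite and preserves this equivalence, contrary to the assumption. Hence there are $s,s'$ with $f(s)\ne f(s')$ and pairs $a^i,b^i$ with $f(a^i)=f(b^i)$ such that
$$[s']-[s]=\sum_{i=1}^{\ell}\big([b^i]-[a^i]\big).\tag{3}$$

*Step 2: Tracks.* The *move* $(i,m)$ changes coordinate $m$ of an element of $\mathcal S$ from $a^i_m$ to $b^i_m$. By (3), for each $m$ the $\ell$ arcs $a^i_m\to b^i_m$ split into a walk from $s_m$ to $s'_m$, possibly empty, and some closed walks.

Performing the $M$ walks of the first kind in turn gives a walk in $\mathcal S$ from $s$ to $s'$. Each closed walk gives a closed walk in $\mathcal S$ once the other coordinates are fixed arbitrarily. Call all these walks *main tracks*. Each move belongs to exactly one main track. Order the $\ell M$ moves consistently with their order in these tracks.

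For each $i$, add a *reverse track*. It starts at $b^i$, undoes the moves $(i,1),\dots,(i,M)$ in the chosen order, and ends at $a^i$. Apart from the track from $s$ to $s'$, every track has the same value of $f$ at both ends.

*Step 3: A gate.* Starting from one node, double along all free ports of type $1$, then of type $2$, and so on up to $M$. The result is the cube $\{0,1\}^M$, in which $z$ and $z\oplus e_m$ share a link of type $m$, where $e_m$ is the $m$th unit vector. Since $\mathcal S$ is a full product, the nodes of even weight can be assigned arbitrarily. An odd node $z$ then takes its $m$th coordinate from $z\oplus e_m$. Call the value at node $0$ the *horizontal state*, and the tuple of values at the other even nodes the *vertical state*.

Double the cube along the type-$0$ ports of its odd nodes. Call the result a *gate*, and its two cubes the input and the output. A gate has the following realizations.

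- *Idle:* Both cubes have the same arbitrary horizontal and vertical states.
- *Performing move $(i,m)$:* Choose a vertical state $y_{i,m}$ in which node $e_m\oplus e_{m'}$ has $m'$th coordinate $a^i_{m'}$ for every $m'\ne m$. Take any horizontal state $x$ with $x_m=a^i_m$. In the input cube, node $e_m$ then has value $a^i$. In the output cube, change this value to $b^i$, together with the linked coordinate of each of its $M$ neighbors. No other odd node changes and $f(a^i)=f(b^i)$, so this is a realization. The horizontal state undergoes move $(i,m)$, and the vertical state becomes some $y'_{i,m}$ that does not depend on $x$.
- *Undoing move $(i,m)$:* Exchange the two cubes in the preceding realization.

*Step 4: A grid of gates.* Draw the horizontal input and output ports of a gate on the left and right, and its vertical input and output ports at the top and bottom. Double repeatedly along the right boundary, and then repeatedly along the bottom boundary, drawing each new copy as a mirror image. This gives an arbitrarily large grid of gates. A gate in an odd row and an odd column has the original orientation. All other gates will be idle, so their orientation is irrelevant.

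Assign the tracks to odd rows, with the main tracks above the reverse tracks. Assign the moves, in order, to odd columns. Each track enters from the left in its initial state, and the column of move $(i,m)$ enters from the top in state $y_{i,m}$. The remaining rows and columns carry arbitrary constant states.

There are two realizations with these inputs. In the first, all gates are idle. In the second, the column of move $(i,m)$ performs the move where it meets its main track and undoes it where it meets reverse track $i$; all other gates are idle. Every column then leaves in the state in which it entered, and every track leaves in its final state.

The two realizations have the same labels at all free ports except one, where the labels are $f(s)$ and $f(s')$. Doubling along all the other free ports completes the proof. ∎

For a function of $t$ labels of type $0$, let $\Delta_l$ denote the difference between its values when argument $l$ is set to $\sigma$ and to $\sigma'$.

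**Lemma 3.** *Suppose that a network separates $\sigma,\sigma'$ in a system $\Omega$. There is a constant $\Gamma$, independent of $t$ and $K$, with the following property. If $F:\Omega^t\to[0,1]$ is a sum of $K$ products $\prod_{m=1}^Mg_m(\xi_m)$ with $|g_m|\le1$, then $\bar F=\mathbb E[F\mid\xi_0]$ satisfies*
$$\sum_{l=1}^t\mathbb E\big[(\Delta_l\bar F)^2\big]\le\Gamma K.$$

*Proof.* Let $\nu$ be the distribution of $\xi_0$ on its range. Under $\pi$, the two free labels $\zeta,\zeta'$ are conditionally independent and identically distributed, with marginal $\nu$. Hence $Ag(\zeta)=\mathbb E[g(\zeta')\mid\zeta]$ defines a self-adjoint Markov operator on $L^2(\nu)$ with spectrum in $[0,1]$.

The orthogonal projection $\Pi=\lim_jA^j$ onto its fixed space is also Markov. If $Ag=g$, then $\mathbb E(g(\zeta)-g(\zeta'))^2=0$, so $g(\sigma)=g(\sigma')$ by Lemma 1(a). Choose $\lambda\in(0,1)$ that bounds all eigenvalues other than $1$.

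Expand $\bar F$ in tensor products of orthonormal eigenfunctions of $A$. Let $w_j$ be the squared norm of the part in which exactly $j$ factors have eigenvalue less than $1$. Then $\sum_jw_j\le1$. Write $\Pi_l$ for $\Pi$ acting on argument $l$. Since $\Delta_l\Pi_l\bar F=0$,
$$\sum_jjw_j=\sum_l\|\bar F-\Pi_l\bar F\|^2\ge\frac{\min\nu}{2}\sum_l\mathbb E\big[(\Delta_l\bar F)^2\big].\tag{4}$$

Let $r$ be the number of nodes. For an integer $D\ge1$, put
$$T=\big((1-\tfrac1D)\,\mathrm{Id}+\tfrac1D\Pi\big)^{\otimes t},\qquad\chi=2^{-r}(\mathrm{Id}-T)^r\bar F.$$
As $T$ is Markov, $|\chi|\le1$. The operator $\mathrm{Id}-T$ multiplies the $j$th part by $1-(1-1/D)^j$. This number lies in $[0,j/D]$ and is at least $1/2$ when $j\ge D$. Applying Lemma 1(c) in $\Omega^t$ to each of the $K$ products gives
$$4^{-r}\sum_{j\ge D}w_j\le\langle\bar F,\chi\rangle=\mathbb E[F\,\chi(\xi_0)]\le K\langle\chi,A^{\otimes t}\chi\rangle^{1/r}\le\frac K{D^2}\max_{j\ge0}j^2\lambda^{j/r}.$$
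Summing over $D\ge1$ bounds $\sum_jjw_j$ by a constant times $K$. The claim follows from (4). ∎

## Appendix B: Proof of Theorem 1

Identify input tuples $(x_1,\dots,x_M)$ that have the same output distribution under $W$, and let $\mathcal V$ be the set of classes. A code determines the *effective input* $V^n=\Phi(S^k)\in\mathcal V^n$. Its $j$th component satisfies
$$\mathbf 1\{\Phi_j(s)=v\}=\sum_{(x_1,\dots,x_M)\in v}\ \prod_{m=1}^M\mathbf 1\{\phi_m(s_m)_j=x_m\}.\tag{5}$$
For each $j$, the total number of products over all $v$ is $K=\prod_m|\mathcal X_m|$.

**Lemma 4.** *For each $y\in\mathcal Y^n$, let $\mathcal L(y)\subseteq\mathcal U^k$ be a list of size at most $\Lambda$. Suppose that $\mathcal D\subseteq\mathcal U^k$ and $h:\mathcal D\to\mathcal V^n$ satisfy $W^n(\{y:u\in\mathcal L(y)\}\mid h(u))\ge1/2$ for all $u\in\mathcal D$. Then, for all $v\in\mathcal V^n$ and $w\ge0$,*
$$|\{u\in\mathcal D:d(h(u),v)\le w\}|\le2\Lambda\kappa^{-w}.$$

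*Proof.* For each such $u$ we have $W^n(\cdot|v)\ge\kappa^wW^n(\cdot|h(u))$. When $v$ is sent, $u$ is therefore listed with probability at least $\kappa^w/2$. These probabilities sum to at most $\Lambda$. ∎

Suppose that Theorem 1 is false. Then there is a sequence of codes with $k\to\infty$ and $n\le k/R$ for which both terms in (2) are $o(k)$.

*Step 1: The function values nearly determine the effective input.* Send $V^n$ through the channel $j$ times independently. Given $U^k$, these outputs carry at most $jI(S^k;Y^n|U^k)$ bits about $S^k$. Distinct elements of $\mathcal V$ have distinct output distributions, so each component of $V^n$ can be estimated from its $j$ outputs with an error probability that vanishes as $j\to\infty$. By Fano's inequality,
$$H(V^n|U^k)\le jI(S^k;Y^n|U^k)+n\varepsilon_j,$$
where $\varepsilon_j\to0$ depends only on $W$. Hence $H(V^n|U^k)=o(k)$.

*Step 2: On a large set, they determine it exactly.* Let $\delta=\delta_k\to0$ so slowly that $H(U^k|Y^n)$ and $H(V^n|U^k)$ are $o(\delta k)$. The lists
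$$\mathcal L(y)=\{u:P_{U^k|Y^n}(u|y)\ge2^{-\delta k}\}$$
have size at most $2^{\delta k}$. Call $s\in\mathcal S^k$ *good* if
$$W^n\big(\{y:f(s)\in\mathcal L(y)\}\mid\Phi(s)\big)\ge\tfrac12\quad\text{and}\quad P_{V^n|U^k}\big(\Phi(s)\mid f(s)\big)\ge2^{-\delta k}.$$
By Markov's inequality, $S^k$ is good with probability tending to one.

For each $u$, the good sequences with $f(s)=u$ produce at most $2^{\delta k}$ values of $\Phi$. Let $h(u)$ be the value that carries the most probability among these sequences. Put
$$E=\{s\text{ good}:\Phi(s)=h(f(s))\},\qquad\mathcal D=f(E).$$
For large $k$ we have $P^k(E)\ge2^{-\delta k-1}$. Moreover, Lemma 4 applies with $\Lambda=2^{\delta k}$.

*Step 3: This set contains a power of the network.* Take the network of Lemma 2, with node set $\mathcal K$ and $r=|\mathcal K|$. Let $t$ be a constant to be chosen in Step 5. Independently for $i=1,\dots,k$, draw a realization $\omega_i\sim\pi$ in the source system and a uniform index $\tau_i\in\{1,\dots,t\}$. For $\mathbf c=(c_1,\dots,c_t)\in\mathcal K^t$, define the source sequence
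$$s^{\mathbf c}=\big(\omega_i(c_{\tau_i})\big)_{i=1}^k .$$
Let $\mathcal E$ be the event that $s^{\mathbf c}\in E$ for all $\mathbf c$. We claim that
$$\mathbb P[\mathcal E]\ge P^k(E)^{r^t}=2^{-o(k)}.\tag{6}$$

To see this, fix $\tau$ and put $I_l=\{i:\tau_i=l\}$. Let $p_l$ be the probability that $s^{\mathbf c}\in E$ for all $\mathbf c$ with $c_{l+1}=\dots=c_t=c_*$. By Lemma 1(a), $p_0=P^k(E)$.

Now condition on the $\omega_i$ with $i\notin I_l$. Outside $I_l$, this fixes the $r^{l-1}$ sequences indexed by $c_1,\dots,c_{l-1}$. Let $E'\subseteq\mathcal S^{I_l}$ consist of the entries that complete all of them to members of $E$. Then $p_{l-1}=\mathbb E[P^{I_l}(E')]$. Lemma 1(b) and Jensen's inequality give $p_l\ge\mathbb E[P^{I_l}(E')^r]\ge p_{l-1}^r$, which proves (6).

*Step 4: Two of these sequences have close effective inputs.* We regard the node set $\mathcal K$ itself as a system. Its distribution is uniform, and $\xi_m(c)$ is the link at port $m$ of $c$, or that port itself if it is free. The identity map is a realization in this system. So the network separates $\xi_0(c_*)$ and $\xi_0(c_*')$. Let $\Gamma$ be the resulting constant of Lemma 3, which depends only on the network.

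Fix an outcome in $\mathcal E$. Since each $\omega_i$ is a realization, the part of $s^{\mathbf c}$ seen by terminal $m$ depends only on $\xi_m(\mathbf c)$, and $f(s^{\mathbf c})$ depends only on $\xi_0(\mathbf c)$. By (5), the functions
$$F_{j,v}(\mathbf c)=\mathbf 1\{\Phi_j(s^{\mathbf c})=v\}$$
have the form required in Lemma 3. Because $\Phi=h\circ f$ on $E$, they are already functions of $\xi_0(\mathbf c)$, so conditioning on $\xi_0$ does not change them.

Call $(\mathbf c,\mathbf c')$ an *edge* in direction $l$ if the two tuples differ only in position $l$, where they equal $c_*$ and $c_*'$. Summing Lemma 3 over $j$ and $v$ yields
$$\sum_{l=1}^t\ \operatorname*{avg}_{\text{edges in direction }l}d\big(\Phi(s^{\mathbf c}),\Phi(s^{\mathbf c'})\big)\le\Gamma Kn.$$
For $u\in\mathcal D$, define
$$\mathcal N(u)=\{u'\in\mathcal D:d(h(u),h(u'))\le\Gamma Kn/t\},$$
and let $\mathcal N(u)$ be empty otherwise. We have shown that, on $\mathcal E$, some edge satisfies $f(s^{\mathbf c'})\in\mathcal N(f(s^{\mathbf c}))$. By Lemma 4,
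$$|\mathcal N(u)|\le2^{\delta k+1}\kappa^{-\Gamma Kk/(Rt)}.\tag{7}$$

*Step 5: This is exponentially unlikely.* Fix an edge, without conditioning on $\mathcal E$ or $\tau$, and write $A=f(s^{\mathbf c})$ and $A'=f(s^{\mathbf c'})$. The pairs $(A_i,A_i')$ are independent and identically distributed, with $A_i\sim P_U$ and
$$\mathbb P[A_i\ne A_i']=\eta/t,\qquad\eta:=\pi\big[f(\omega(c_*))\ne f(\omega(c_*'))\big]>0.$$
With $\beta=\min_uP_U(u)$, it follows that
$$\mathbb P[A'=u'\mid A=u]\le(t\beta)^{-d(u,u')}.$$
The Chernoff bound also gives $\mathbb P[d(A,A')\le\eta k/(2t)]\le e^{-\eta k/(8t)}$.

Choose $t$ so large that $(t\beta)^{\eta/2}\ge2\kappa^{-\Gamma K/R}$. Then (7) implies
$$\mathbb P[A'\in\mathcal N(A)]\le e^{-\eta k/(8t)}+2^{\delta k+1-k/t}.$$
There are only $tr^{t-1}$ edges, so $\mathbb P[\mathcal E]$ decays exponentially in $k$. This contradicts (6). ∎

## Appendix C: Converse Part of Theorem 4

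Since $I(S_1^k;Y^n)\le L\to0$, Pinsker's inequality shows that $P_{S_1^kY^n}$ approaches $P_{S_1^k}P_{Y^n}$ in total variation. As $U^k=\psi(Y^n)$ with probability tending to one, the same holds with $(Y^n,U^k)$ in place of $Y^n$. The sequences $S_1^k$ and $U^k$ are independent and together determine $V^n$. Therefore
$$\mathbb E\,\big\|W^n(\cdot|V^n)-P_{Y^n|U^k}(\cdot|U^k)\big\|_{\mathrm{TV}}\to0.$$

Distinct effective inputs have output distributions at distance at least $1-p$. Let $h(u)$ be the effective input whose output distribution is closest to $P_{Y^n|U^k}(\cdot|u)$. Then $\mathbb P[V^n=h(U^k)]\to1$. Consequently, the set $\mathcal D$ of all $u$ with
$$\mathbb P[V^n=h(u)\mid U^k=u]\ge\tfrac34\quad\text{and}\quad W^n(\psi^{-1}(u)\mid h(u))\ge\tfrac12$$
has probability tending to one.

Take the separated labels $\sigma,\sigma'\in Q$ from Lemma 2. Apply Lemma 3, in the source system and with $t=k$, to the functions (5). Their conditional expectations are $\bar F_{j,v}(u)=\mathbb P[V_j=v\mid U^k=u]$. If $u,u'\in\mathcal D$ and $h(u)_j=v\ne h(u')_j$, then $\bar F_{j,v}(u)-\bar F_{j,v}(u')\ge1/2$.

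Let $u^{(i)}$ be obtained from $u$ by exchanging $\sigma$ and $\sigma'$ in position $i$. Call $i$ *usable* for $u$ if $u^{(i)}\ne u$ and both sequences lie in $\mathcal D$. For uniform $u$, summing Lemma 3 over $j$ and $v$ gives
$$\mathbb E\sum_{i\text{ usable}}d\big(h(u),h(u^{(i)})\big)\le4\Gamma Kn.$$
Each $u^{(i)}$ is also uniform, so the expected number of usable positions is $(2/|Q|-o(1))k$.

Put $w=4|Q|\Gamma Kn/k$. On average, at most $k/|Q|$ usable positions have distance greater than $w$. Hence, for some $u$, at least $(1/|Q|-o(1))k$ distinct elements $u'\in\mathcal D$ satisfy $d(h(u),h(u'))\le w$. Lemma 4 with $\mathcal L(y)=\{\psi(y)\}$ now gives
$$(1/|Q|-o(1))\,k\le2\kappa^{-w}.$$
Thus $w=\Omega(\log k)$, that is, $n=\Omega(k\log k)$. ∎
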